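\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{When can $C_p$ be improved? Inadmissibility of unbiased estimators of loss for spherically symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows' $C_p$, multiplied by the residual variance, estimates the prediction loss without bias under spherically symmetric errors. We show that this estimator of loss can be improved for every regression procedure whose residual sum of squares is at most an affine function of that of least squares. The result holds for any number of regressors, requires only that an unbiased estimator of the loss exist, and uses one correction for all spherical densities. For every Lipschitz procedure that recovers noiseless data, the mean squared error is reduced by a fixed proportion, uniformly in the coefficients and in the error law. For the Lasso with a fixed penalty and any full rank design, we give an explicit correction. The situation is different when the variance is known. There we characterize the symmetric convex penalties for which Stein's unbiased estimator of loss is admissible, and such penalties exist in every dimension.
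\end{abstract}

\section{Introduction}

A model selection criterion is a data-based report on the accuracy of a fit. It is natural to ask whether the usual report can be replaced by one that is closer to the actual error, whatever the parameters. We study this question in the linear model
\begin{equation}\label{model}
Y=X\beta+\sigma\varepsilon ,
\end{equation}
where $X$ is a fixed $n\times p$ matrix of rank $p$, $1\le p<n$, and $\varepsilon$ is spherically symmetric. Put
\[
k=n-p,\qquad S=\|Y-X\hat\beta^{LS}\|^2,\qquad \hat\sigma^2=S/k .
\]
The loss of an estimator $\hat\beta$ is $L=\|X\hat\beta-X\beta\|^2$. An estimator $\delta$ of $L$ is assessed by its risk $\E[(\delta-L)^2]$.

When $\hat\beta$ is a weakly differentiable function of the least squares estimator $\hat\beta^{LS}$, \citet{BCFSW} showed that
\begin{equation}\label{cp}
\delta_0=\|Y-X\hat\beta\|^2+\{2\dv_Y(X\hat\beta)-n\}\,\hat\sigma^2
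\end{equation}
is unbiased for $L$ throughout the spherical family. This statistic is $\hat\sigma^2$ times the $C_p$ of \citet{Mallows}. Their article ends with the problem of finding a data-driven correction that improves on it.

The study of such corrections goes back to \citet{Johnstone}, who improved on the unbiased estimator of \citet{Stein81} for the maximum likelihood and James--Stein estimators when $p\ge5$. Extensions cover spherical errors \citep{FW95}, Bayes and pseudo-Bayes estimators \citep{FS03,FW12}, unknown variance \citep{WZ}, the Lasso \citep{NW}, matrix means \citep{MS} and the corrected AIC \citep{Matsuda}. \citet{Lele} gave sufficient conditions for admissibility, and \citet{BZ} computed the risk of Stein's estimator under weak smoothness. The usual route to an improvement is to solve a differential inequality whose coefficients depend on $\hat\beta$. To our knowledge, solutions have been found only for particular families of estimators, typically under a restriction on the dimension.

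This article makes three contributions.
\begin{itemize}
\item First, in Section~\ref{sec:known}, we settle the Gaussian case with known variance for all symmetric convex penalties. Stein's estimator is admissible if and only if at most four directions are unpenalized and, in the remaining directions, $2\hat\beta-\hat\beta^{LS}$ is a proper Bayes estimator.
\item Secondly, we prove our main result, Theorem~\ref{main}. Suppose that the variance is unknown, that $k\ge2$, and that for some $K>0$ and $\lambda\ge0$
\begin{equation}\label{H}
\|X\hat\beta-X\hat\beta^{LS}\|^2\le K^2(S+\lambda^2).
\end{equation}
Then every unbiased estimator of $L$ is inadmissible. One correction lowers its risk by at least $c\,\E[S^2\one\{S>C\lambda^2\}]$, for all $\beta$ and all spherical densities. The constants depend only on $n$, $p$ and $K$. No convexity, symmetry or equivariance of $\hat\beta$ is assumed.
\item Thirdly, Theorem~\ref{explicit} gives a correction in closed form for Lipschitz convex penalties. For the Lasso it requires one additional fit.
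\end{itemize}
Theorems~\ref{main} and~\ref{explicit} are stated in Section~\ref{sec:spherical}. Section~\ref{sec:proof} contains the proof of the main result.

\section{Admissibility in the Gaussian case with known variance}\label{sec:known}

\subsection{The canonical form}

Let $(Q_1\;Q_2)$ be an orthogonal matrix such that $Q_1$ and $X$ have the same column space. Set $Z=Q_1^tY$, $U=Q_2^tY$, $\theta=Q_1^tX\beta$ and $\hat\theta=Q_1^tX\hat\beta$. With $\xi=Z-\theta$ and $g=\hat\theta-Z$, we have
\[
S=\|U\|^2,\qquad L=\|\xi+g\|^2,\qquad \|Y-X\hat\beta\|^2=S+\|g\|^2 ,
\]
and \eqref{cp} becomes $\delta_0=\|g\|^2+(p+2\dv g)\hat\sigma^2$. In this section $Z\sim\mathcal N_p(\theta,I)$, with density $\varphi_\theta$, and we consider Stein's estimator
\[
\delta_{\rm S}=\|g\|^2+p+2\dv g .
\]
We use the following result of \citet{Johnstone}: the constant $p$ is an admissible estimator of $\|Z-\theta\|^2$ if and only if $p\le4$.

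\subsection{Symmetric convex penalties}

Let $J:\R^p\to(-\infty,\infty]$ be closed, proper, convex and even. Let $\hat\theta(z)$ attain the minimum in
\[
\psi(z)=\min_t\{\tfrac12\|z-t\|^2+J(t)\}.
\]
Then $\psi$ is convex and even, and $g=-\nabla\psi$ is Lipschitz. The unpenalized directions form the subspace $V=\{v:J(tv)=J(0)\text{ for all }t\}$. By symmetry, $V$ is the whole recession cone of $J$ and of $\psi$. Thus $\psi$ is invariant along $V$ and grows at least linearly on $V^\perp$. Let $m$ be the probability density on $V^\perp$ proportional to $e^{-2\psi}$.

\begin{thm}\label{known}
The estimator $\delta_{\rm S}$ is admissible if and only if $\dim V\le4$ and $m=\int\varphi_\theta\,\pi(d\theta)$ for a probability measure $\pi$ on $V^\perp$.
\end{thm}

The second condition is void if $V=\R^p$. Since $z+\nabla\log m(z)=2\hat\theta(z)-z$, it says that $2\hat\theta-Z$ is a posterior mean on $V^\perp$. The diffusion in the proof plays a role similar to that of \citet{Brown} in point estimation.

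\begin{proof}
The error $\delta_{\rm S}-L$ is the sum of two independent centered terms, $e_V=\dim V-\|\xi_V\|^2$ and the corresponding error $e_\perp$ on $V^\perp$. An improvement in either component is therefore an improvement overall. In particular, admissibility forces $\dim V\le4$. On $V^\perp$, differentiation gives
\begin{equation}\label{known-id}
e_\perp\varphi_\theta=-\dv(\nabla\varphi_\theta+2\varphi_\theta\nabla\psi).
\end{equation}

Suppose that both conditions hold and that the risk of $\delta_{\rm S}-\gamma$ never exceeds that of $\delta_{\rm S}$. Fix $\theta_V$ and draw $\theta_\perp$ from $\pi$, which has all moments because $m$ does. Integrating \eqref{known-id} against $\pi$ gives $\E[e_\perp\mid Z]=0$. With $\bar\gamma(z_V)=\int\gamma(z_V,\cdot)\,m$, we obtain
\[
\E[\bar\gamma^2]\le\E[\gamma^2]\le2\E[\bar\gamma e_V]\qquad\text{for all }\theta_V .
\]
Unless $\bar\gamma=0$ a.e., the estimator $\dim V-\bar\gamma/2$ contradicts Johnstone's result. Hence $\bar\gamma=0$, and then $\gamma=0$ a.e.

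Suppose now that $m$ is not a mixture, and work on $V^\perp$. The mixtures form a convex set, which is weakly closed because tightness of the mixtures implies tightness of the mixing measures. By separation, there is a bounded Lipschitz $F$ with $\int Fm=0$ and $\E_\theta F\ge1$ for all $\theta$.

Let $P_t$ be the semigroup of the diffusion with generator $\mathcal L=\Delta-2\nabla\psi\cdot\nabla$. It is reversible and ergodic for $m$, so $P_tF\to0$ in $L^2(m)$. Since $\psi$ is convex, synchronous coupling shows that $P_t$ does not increase Lipschitz constants. The convergence is thus locally uniform. Moreover $z\cdot\nabla\psi\ge0$ everywhere, and $z\cdot\nabla\psi\ge c_0\|z\|$ for some $c_0>0$ and all large $z$. The nonnegative Lipschitz function
\[
f=\int_0^t(P_sF+\|F\|_\infty)\,ds+\frac{\|F\|_\infty}{c_0}\sqrt{r^2+\|z\|^2}
\]
satisfies, in the weak sense,
\[
-\mathcal Lf\ge F-P_tF+\frac{\|F\|_\infty}{c_0}\Bigl(\frac{2z\cdot\nabla\psi}{\sqrt{r^2+\|z\|^2}}-\frac pr\Bigr).
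\]
Choosing first $r$ and then $t$ large gives $-\mathcal Lf\ge F-1/4$.

For $a>0$ put $\gamma=-1/(a+f)$. Then $-\mathcal L\gamma\ge\gamma^2(F-1/4)$. By \eqref{known-id}, the reduction in risk is
\[
\E_\theta[2\gamma e_\perp-\gamma^2]=\E_\theta[-2\mathcal L\gamma-\gamma^2]\ge\E_\theta[\gamma^2(2F-3/2)].
\]
The ratio $\gamma(Z)^2/\gamma(\theta)^2$ lies between $(1+\mathrm{Lip}(f)\|\xi\|/a)^{\pm2}$. It therefore tends to $1$ in $L^1$ as $a\to\infty$, uniformly in $\theta$. As $\E_\theta[2F-3/2]\ge1/2$, the reduction is positive at every $\theta$ when $a$ is large.
\end{proof}

\begin{cor}
Let $\hat\theta=HZ$, where $H$ is symmetric with eigenvalues in $[0,1]$. Then $\delta_{\rm S}$ is admissible if and only if every eigenvalue is at least $1/2$ and at most four are equal to $1$.
\end{cor}

\begin{proof}
On $V^\perp$, the density $m$ is Gaussian with covariance $\{2(I-H)\}^{-1}$. It is a mixture exactly when this matrix is at least $I$.
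\end{proof}

For ridge regression with a positive ridge parameter, the condition is that this parameter does not exceed the smallest eigenvalue of $X^tX$. There are also admissible examples with bounded $g$ in every dimension. Take $\psi=-\frac12\log\int\varphi_\theta\,\pi(d\theta)$ with $\pi$ a product of Laplace laws. This function is convex and Lipschitz with Hessian at most $I/2$, so it comes from a convex penalty.

\section{Improved loss estimators for spherically symmetric distributions}\label{sec:spherical}

\subsection{Unbiased estimators and a Stein-type identity}

From now on $\hat\beta$ is any measurable function of $Y$ satisfying \eqref{H}. We call $\delta_0$ \emph{unbiased} if it is integrable and $\E[\delta_0]=\E[L]$ under Gaussian errors, for all $\beta$ and all $\sigma$.

A bar denotes averaging over the direction of $U$. This is conditional expectation given $(Z,S)$ under every spherical law. Put $e(z,s)=\overline{\delta_0-L}$, which depends on $\theta$, and
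\begin{equation}\label{b}
b(z,s)=k\,s^{-k/2}\int_0^st^{k/2-1}\bar g(z,t)\,dt,\qquad\text{so that}\qquad\|b\|\le2K\sqrt{s+\lambda^2}.
\end{equation}
Transforms of this kind appear in \citet{EM}. Call $h:\R\to(0,\infty)$ \emph{regular} if it is smooth and equals a multiple of $e^{-t}$ outside a compact set. We write
\[
\E_{\theta,h}[f]=\iint_{s>0}f(z,s)\,h(\|z-\theta\|^2+s)\,s^{k/2-1}\,dz\,ds .
\]
Up to a constant factor, this is expectation under the density proportional to $h(\|y-X\beta\|^2)$.

\begin{lem}[Stein-type identity]\label{stein}
If $\delta_0$ is unbiased, then $\overline{\delta_0-\|g\|^2}=(p+\dv_zb)\,s/k$, where the divergence is distributional. Let $h$ be regular, and let $\gamma(z,s)$ be locally Lipschitz, with $\gamma$ and its derivatives bounded by a polynomial. Then
\begin{equation}\label{id}
k\,\E_{\theta,h}[\gamma e]=\E_{\theta,h}\bigl[S\,(2\xi\,\partial_s\gamma-\nabla\gamma)\cdot(\xi+b)\bigr].
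\end{equation}
\end{lem}

\begin{proof}
Define $d$ by $\overline{\delta_0-\|g\|^2}=(p+d)s/k$, and let $G=\exp\{-(\|\xi\|^2+s)/2\sigma^2\}$. Unbiasedness and an integration by parts in $s$ give
\[
\iint s^{k/2}d\,G=2\iint\xi\cdot\partial_s(s^{k/2}b)\,G=-\iint s^{k/2}b\cdot\nabla G .
\]
Convolve in $\theta$ with $\chi\in C_c^\infty(\R^p)$. The statistic $S\{d*\chi-\dv(b*\chi)\}$ then has mean zero under every Gaussian law of the model. It vanishes a.e.\ by completeness of $(Z,S)$, so $d=\dv b$.

With $\mathcal D=\nabla_z-2\xi\,\partial_s$, it follows that
\[
k\,s^{k/2-1}e=\mathcal D\cdot\{s^{k/2}(\xi+b)\}.
\]
The components of $\mathcal D$ are divergence-free vector fields that annihilate $h(\|\xi\|^2+s)$. Integration by parts yields \eqref{id}. The factor $s^{k/2}$ removes the boundary term at $s=0$, and the decay of $h$ removes the one at infinity.
\end{proof}

Conversely, if $g$ is Lipschitz, the same calculation with $\gamma=1$ shows that
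\begin{equation}\label{d0}
\delta_0=\|g\|^2+(p+\dv_zb)\,\hat\sigma^2
\end{equation}
is unbiased. When $g$ depends only on $Z$, we have $b=2g$ and \eqref{d0} is \eqref{cp}.

\begin{lem}\label{regular}
Let $\gamma(z,s)$ and $f(z,s)\ge0$ be measurable and bounded by a polynomial. Suppose that $\E_{\theta,h}[2\gamma e-\gamma^2-f]\ge0$ for all $\theta$ and all regular $h$. Then, for every $\beta$ and every spherical error density,
\[
\E[(\delta_0-\gamma-L)^2]+\E[f]\le\E[(\delta_0-L)^2].
\]
\end{lem}

\begin{proof}
Take $h=h_0+\epsilon e^{-t}$ with $0\le h_0\in C_c^\infty(\R)$, and let $\epsilon\to0$. The mean of $2\gamma e-\gamma^2-f$ on the sphere $\|y-X\beta\|=r$ is then nonnegative for almost every $r$. The conclusion holds on each such sphere, and we integrate over $r$.
\end{proof}

\subsection{The main result}

\begin{thm}\label{main}
Let $p\ge1$ and $n\ge p+2$. There are positive constants $c$ and $C$, depending only on $(n,p,K)$, with the following property. For every $\hat\beta$ satisfying \eqref{H} and every unbiased estimator $\delta_0$ of its loss, there is a statistic $\gamma(Z,S)$ with $|\gamma|\le S+\lambda^2$ such that
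\begin{equation}\label{gain}
\E[(\delta_0-\gamma-L)^2]+c\,\E\bigl[S^2\one\{S>C\lambda^2\}\bigr]\le\E[(\delta_0-L)^2]
\end{equation}
for all $\beta$, all $\sigma$ and all spherically symmetric densities of $\varepsilon$.
\end{thm}

If the risk is finite and the errors have unbounded support, the improvement is strict at every $(\beta,\sigma)$. Condition \eqref{H} holds for least squares with any Lipschitz penalty, convex or not. This includes the Lasso, the group Lasso, SCAD and MCP, and also the Laplace examples of Section~\ref{sec:known}, for which $\delta_{\rm S}$ is admissible. If the penalty is proportional to $\hat\sigma$, then \eqref{H} holds with $\lambda=0$ and the gain is $c\,\E[S^2]$.

\begin{cor}\label{proportion}
Let $n\ge p+2$. Suppose that $Y\mapsto X\hat\beta(Y)$ is $K$-Lipschitz and that $\hat\beta(X\beta)=\beta$ for all $\beta$. Let $\delta_0$ be given by \eqref{d0}. There are a statistic $\delta$ and a constant $c'=c'(n,p,K)>0$ such that
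\[
\E[(\delta-L)^2]\le(1-c')\,\E[(\delta_0-L)^2]
\]
for all $\beta$, all $\sigma$ and all spherical densities with finite fourth moment.
\end{cor}

\begin{proof}
Since $\hat\theta(z,0)=z$, condition \eqref{H} holds with $\lambda=0$. The divergence of $b$ is bounded, so $|\delta_0-L|\le C\|Y-X\beta\|^2$. It remains to use $\E[S^2]=\frac{k(k+2)}{n(n+2)}\E\|Y-X\beta\|^4$ in \eqref{gain}.
\end{proof}

Letting $\sigma\to0$ shows that the corollary covers every Lipschitz estimator with bounded Gaussian risk $\E[L]/\sigma^2$. In particular, it covers every Lipschitz minimax estimator.

\begin{remark}
Some restriction on $\hat\beta$ is needed. For $\hat\theta=Z/2$ we have $\delta_0=\|Z\|^2/4$. This equals $L$ when $\theta=0$, so it is admissible. The indicator in \eqref{gain} is needed too. A Lipschitz estimator with bounded $g$ can coincide with $Z/2$ on a ball about the origin. Then $\delta_0$ has zero risk at $\theta=0$ for errors with small enough support.
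\end{remark}

\subsection{An explicit correction for Lipschitz convex penalties}

Let $J$ be convex and $\lambda$-Lipschitz on $\R^p$, and put
\[
\psi_a(z)=\min_t\Bigl\{\frac{\|z-t\|^2}{2a}+J(t)\Bigr\}.
\]
Let $\hat\theta$ be the minimizer for $a=1$. Computing $\psi_8$ amounts to refitting with the penalty multiplied by eight.

\begin{thm}\label{explicit}
Let $n>p\ge1$, let $\delta_0$ be given by \eqref{cp}, and define
\[
\tau=\frac{p}{4k(k+2)},\qquad
W=\Bigl[S+8\{\psi_1(Z)-\psi_8(Z)\}-\Bigl(28+\frac{80(k+2)}p\Bigr)\lambda^2\Bigr]_+ .
\]
For all $\beta$, all $\sigma$ and all spherical densities,
\[
\E[(\delta_0-\tau W-L)^2]+\tau^2\E[SW]\le\E[(\delta_0-L)^2].
\]
\end{thm}

\begin{proof}
Put $x=\nabla\psi_8$ and $y=\nabla\psi_1-\nabla\psi_8$. We use the standard facts
\[
\nabla\psi_a\in\partial J(z-a\nabla\psi_a),\qquad\|\nabla\psi_a\|\le\lambda,\qquad\Delta\psi_a\le p/a,\qquad\partial_a\psi_a=-\tfrac12\|\nabla\psi_a\|^2 .
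\]
Monotonicity of $\partial J$ gives $7x\cdot y\ge\|y\|^2$. Hence $x\cdot y\ge0$ and $\|y\|\le\|x+y\|\le\lambda$. Also $\psi_1-\psi_8\le7\lambda^2/2$. Thus $W=(s-t(z))_+$, where $t\ge80(k+2)\lambda^2/p$ and $\nabla t=-8y$.

Let $v=\xi-4y$ and $F=\xi/2-2x$. Then
\[
\xi+b=v/2+F,\qquad F=v/2+2y-2x,\qquad\dv F\ge p/4 .
\]
Define $\Xi=\frac2{k+2}(s^{k/2+1}-t^{k/2+1})_+$ and $\Pi=(s^{k/2}-t^{k/2})_+$, so that
\[
\mathcal D\Xi=-2s^{k/2}\one_{s>t}\,v-8\Pi y .
\]
For regular $h$, identity \eqref{id} and $\iint\mathcal D\cdot(\Xi F)\,h=0$ give
\begin{align*}
k\,\E_{\theta,h}[We]&=\iint\bigl\{s^{k/2}\one_{s>t}\|v\|^2+\Xi\dv F-8\Pi\,y\cdot F\bigr\}\,h\\
&\ge\iint\bigl\{p\,\Xi/4+\Pi(\|v\|^2-4y\cdot v-16\|y\|^2)\bigr\}\,h
\ \ge\ \iint\{p\,\Xi/4-20\lambda^2\Pi\}\,h .
\end{align*}
Now $\Pi\le(k+2)\Xi/(2s)$, so the lower bound on $t$ implies $20\lambda^2\Pi\le p\,\Xi/8$. Since $\Xi\ge2s^{k/2}W/(k+2)$, we get $\E_{\theta,h}[We]\ge\tau\E_{\theta,h}[SW]$. As $W\le S$, Lemma~\ref{regular} applies with $\gamma=\tau W$ and $f=\tau^2SW$.
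\end{proof}

\section{Proof of the main result}\label{sec:proof}

A simple identity explains why the form of $\hat\beta$ matters so little. Let $f_1,f_2$ be Gaussian densities of $Y$, with parameters $\theta_1,\theta_2$, precisions $\tau_1,\tau_2$ and losses $L_1,L_2$. Their product is proportional to another density of the model, so unbiasedness implies
\[
\int\{\tau_1(\delta_0-L_1)+\tau_2(\delta_0-L_2)\}f_1f_2=-\frac{\tau_1\tau_2}{\tau_1+\tau_2}\|\theta_1-\theta_2\|^2\int f_1f_2 .
\]
The right side has a fixed sign and does not involve $\hat\beta$. Identity \eqref{level} below is a local version for general priors. Its positive term is related to the monotonicity formulas for continuous contractions of \citet{Csikos} and \citet{AL}. Most of the work consists in making the resulting bound uniform over priors spread across many locations and scales.

Constants $c,C$ may change from line to line and depend only on $(n,p,K)$. Constants $C_\eta$ may also depend on $\eta$.

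\subsection{Reduction to a Bayesian inequality}

By a \emph{prior} we mean a finite family $(\theta_i,h_i)$ with regular $h_i$, the weights being absorbed in the $h_i$. We write $\E=\sum_i\E_{\theta_i,h_i}$. Posterior means are taken with weights proportional to $h_i(\|z-\theta_i\|^2+s)$, and $\hat e$ is the posterior mean of $e$.

\begin{prop}\label{bayes}
For every prior there is a measurable $\gamma$ with $|\gamma|\le s+\lambda^2$ and
\[
\E[2\gamma\hat e-\gamma^2]\ge c\,\E[S^2\one\{S>C\lambda^2\}].
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{bayes}]
We argue by duality, as in \citet{Stein55}. Identify $\gamma/(s+\lambda^2)$ with an element of the unit ball of $L^\infty$, which is weak-$*$ compact. The functionals
\[
\gamma\mapsto\E_{\theta,h}\bigl[2\gamma e-\gamma^2-cS^2\one\{S>C\lambda^2\}\bigr]
\]
are concave and weak-$*$ upper semicontinuous. By the proposition, each finite convex combination of them is nonnegative at some $\gamma$. By the minimax theorem, any finite number of them are nonnegative at a common $\gamma$. By compactness, so are all of them. Lemma~\ref{regular} concludes.
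\end{proof}

\subsection{Coordinates adapted to the prior}

Fix a prior. For $s\in\R$ let
\[
m(z,s)=\sum_ih_i(\|z-\theta_i\|^2+s),\qquad M(z,s)=\int_s^\infty m(z,t)\,dt .
\]
For $u>0$ define the smooth function $s(z,u)$ by $M(z,s(z,u))=u$. From here on we use $(z,u)$ as coordinates. Thus $\nabla$ and $\Delta$ act on $z$ at fixed $u$, and $\iint$ is taken with respect to $dz\,du$.

Let $a$ and $\Sigma$ be the posterior mean and covariance of $\xi$. Implicit differentiation gives
\[
\partial_us=-1/m,\qquad\nabla s=-2a .
\]
Put $w=\sqrt{s_+}$. Then $\E[f]=\iint fw^{k-2}$, where $w^{k-2}$ is read as $0$ on $\{s\le0\}$. Define
\[
\tilde s(z,u)=\frac1u\int_0^us(z,t)\,dt,\qquad\tilde w=\sqrt{\tilde s_+}\ge w,\qquad\Lambda=u(\tilde s+\|z\|^2).
\]
Since $h_i(t)=O(e^{-t})$, there is a constant $C_*$, depending on the prior, such that
\begin{equation}\label{tail}
\tilde s(z,u)\le\log(C_*/u)-\|z\|^2/2 .
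\end{equation}

\begin{lem}\label{convex}
The function $\Lambda$ is convex in $z$ and concave in $u$. For $\gamma$ as in Lemma~\ref{stein},
\begin{equation}\label{level}
k\iint\gamma\,\hat e\,w^{k-2}=\iint w^k\bigl\{-\tfrac12\partial_u\gamma\,\Delta\Lambda-\nabla\gamma\cdot(a+b)\bigr\}.
\end{equation}
\end{lem}

\begin{proof}
Concavity holds because $s$ decreases in $u$. With $H_i(t)=\int_t^\infty h_i$,
\[
\nabla\Lambda=2\int_0^u\{z-a(z,t)\}\,dt=2\sum_i\theta_iH_i\bigl(\|z-\theta_i\|^2+s(z,u)\bigr).
\]
A second differentiation gives $\nabla^2\Lambda=4m\Sigma$, which proves convexity. In the new coordinates, the first vector on the right of \eqref{id} is $-2m\,\partial_u\gamma\,(\xi-a)-\nabla\gamma$. Taking the posterior mean of its product with $\xi+b$ gives \eqref{level}.
\end{proof}

\subsection{A lower bound near peaks}

Set
\[
\mu=\frac1{2n+5},\qquad\alpha=(n+2)\mu,\qquad\omega(t)=\min(t,t^{-\alpha}).
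\]
Since $k\ge2$, these exponents satisfy
\begin{equation}\label{exponents}
2\alpha<1,\qquad1<(k+2)\alpha\le k,\qquad k\alpha+2\mu>1 .
\end{equation}
For a point $P=(z_P,u_P)$ write $r_P=\tilde w(P)$. Call $P$ a \emph{peak} if $r_P>0$ and
\begin{equation}\label{peak}
\tilde w(z,u)\le\|z-z_P\|+r_P(u_P/u)^\alpha\qquad\text{for all }z\text{ and all }u\le u_P .
\end{equation}
The next lemma says that the posterior variance and the posterior bias cannot both be small near a peak.

\begin{lem}\label{local}
There is $A=A(n,p,K)\ge2$ such that every peak with $r_P\ge A\lambda$ satisfies
\[
r_P^pu_P\le A\iint_{D_P}\Bigl(\frac{\Delta\Lambda}{u_P}+\frac{|\hat e|}{r_P^2}\Bigr),
\]
where $D_P=\{\|z-z_P\|\le Ar_P,\ u_P/A\le u\le u_P,\ r_P/A\le w\le Ar_P\}$.
\end{lem}

\begin{proof}
Otherwise, for each integer $A=j\ge2$, some estimator, prior and peak violate the inequality. Translate $z_P$ to $0$. Divide $z,w,a,b,\lambda$ by $r_P$, divide $s,\hat e$ by $r_P^2$, and divide $u$ by $u_P$. The conclusions of Lemma~\ref{convex} are preserved. Index the rescaled objects by $j$. Then
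\[
\|b_j\|\le2K(w_j+1/j),\qquad\iint_{D_j}(\Delta\Lambda_j+|\hat e_j|)\to0 .
\]

\emph{Step 1: passage to a limit.} By \eqref{peak} and monotonicity of $\tilde s$, we have $u\le\Lambda_j(0,u)\le u^{1-2\alpha}$ for $u\le1$. Also by \eqref{peak}, the $\Lambda_j$ are locally uniformly bounded above. They are bounded below because $\Lambda_j(z,u)\ge2\Lambda_j(0,u)-\Lambda_j(-z,u)$. Being convex in $z$ and concave in $u$, they are locally equi-Lipschitz. A subsequence converges locally uniformly on $\R^p\times(0,1)$.

In the rest of this proof $\Lambda$ denotes the limit, $s=\partial_u^+\Lambda-\|z\|^2$ and $w=\sqrt{s_+}$. By concavity, $s_j\to s$ a.e., with local uniform bounds. The right derivative is a supremum of difference quotients. Hence $O=\{s>0\}$ is open, and on each compact subset of $O$ the $s_j$ are eventually bounded away from $0$. Such a subset lies in $D_j$ for large $j$. Therefore $\nabla^2\Lambda_j$ and $\hat e_j$ tend to $0$ in $L^1_{\rm loc}(O)$, and $\Lambda$ is locally affine in $z$ on $O$.

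\emph{Step 2: the limit contains paraboloids.} The bounds on $\Lambda(0,u)$ imply $s(0,u_1)>0$ for some $u_1$. As $s$ is nonincreasing in $u$, there is an open ball $B$ about $0$ with $B\times(0,u_1]\subset O$. For $u<u_1$, let $\Lambda^0(\cdot,u)$ be the affine extension of $\Lambda(\cdot,u)|_B$. Convexity gives $\Lambda\ge\Lambda^0$.

The coefficients of $\Lambda^0$ are linear combinations of the concave functions $\Lambda(z_i,\cdot)$, for $p+1$ affinely independent points $z_i\in B$. Discard the countably many $u$ at which one of these functions is not differentiable. For the remaining $u$, the function
\[
q_u(z)=\partial_u\Lambda^0(z,u)-\|z\|^2
\]
depends continuously on $u$ and has the form $R_u^2-\|z-c_u\|^2$.

Suppose $\Lambda(z,u)=\Lambda^0(z,u)$. Then $(\Lambda-\Lambda^0)(z,\cdot)$ has a minimum at $u$, so $\partial_u^-\Lambda\le\partial_u\Lambda^0\le\partial_u^+\Lambda$. Concavity forces equality, that is, $s(z,u)=q_u(z)$. Consider the set of such $z$ within the ball $\{q_u>0\}$. It contains $B$ and is relatively closed. It is also open: near any of its points, $\Lambda-\Lambda^0$ is affine in $z$, nonnegative, and zero at that point. Hence $s(\cdot,u)=q_u$ on the whole ball $\{q_u>0\}$.

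\emph{Step 3: contradiction near the edge of a paraboloid.} Fix one such $u_*$, and write $q=q_{u_*}=R^2-\|z-c_*\|^2$. Choose $\epsilon>0$ with $R^2-2\epsilon>8K^2\epsilon$. Let $\phi$ be smooth and nondecreasing, equal to $0$ below $\epsilon$ and to $1$ above $2\epsilon$. Put $\Phi=\phi(q)$. If $\chi\ge0$ is smooth and supported close enough to $u_*$, then $\gamma=\chi(u)\Phi(z)$ has compact support in $O$.

Apply \eqref{level} at index $j$, use $w_j^ka_j=-\nabla w_j^{k+2}/(k+2)$, integrate by parts in $z$, and let $j\to\infty$. This gives
\[
-\frac1{k+2}\iint\chi\,w^{k+2}\Delta\Phi\le2K\iint\chi\,w^{k+1}\|\nabla\Phi\| .
\]
Let $\chi$ tend to the point mass at $u_*$ and integrate by parts again. We obtain
\[
\int\phi'(q)\,q^{k/2}\,\|z-c_*\|\,\bigl(\|z-c_*\|-2K\sqrt q\bigr)\,dz\le0 .
\]
By the choice of $\epsilon$, the integrand is positive wherever $\phi'(q)>0$. This is a contradiction.
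\end{proof}

\subsection{A slowly varying weight}

We first show that peaks control $\tilde w$ everywhere. Put
\[
T_P(z,u)=\omega(u/u_P)\,(r_P-\|z-z_P\|)_+ .
\]
Let $x=(z,u)$ satisfy $\tilde w(x)>0$. By \eqref{tail}, the map $P\mapsto T_P(x)$ attains its maximum, which is at least $T_x(x)=\tilde w(x)$. Let $P$ be a maximizer. Since $\omega\le1$ and $\omega(tt')\ge\omega(t)\omega(t')$, every point $P'$ satisfies
\[
T_{P'}(x)\ge\omega(u/u_P)\{T_{P'}(P)-\|z-z_P\|\}.
\]
Maximality gives $T_{P'}(P)\le r_P$ for all $P'$, and this implies \eqref{peak}. So $P$ is a peak.

Classify the peaks by the integers $i,j$ with $r_P\in[2^i,2^{i+1})$ and $u_P\in[2^j,2^{j+1})$, and by the dyadic cube of side $2^i$ containing $z_P$. Let $\mathcal P$ contain one peak from each nonempty class. We have shown that
\begin{equation}\label{cover}
\tilde w(z,u)\le C\sup_{P\in\mathcal P}r_P\,\omega(u/u_P)\,\one\{\|z-z_P\|\le Cr_P\}.
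\end{equation}

Let $r_0\ge0$ be such that $\mathcal P_0=\{P\in\mathcal P:r_P\ge r_0\}$ is not empty. For $0<\eta\le1$ define
\begin{gather*}
\Theta(z,t)=\min\{t^{-\mu},\,t^{-\alpha}(1+\eta\|z\|)^{-(n+1)}\},\qquad
\rho(z,u)=\sup_{P\in\mathcal P_0}r_P\,\Theta\Bigl(\frac{z-z_P}{r_P},\frac u{u_P}\Bigr),\\
\ell=\rho+r_0,\qquad\Gamma=\frac{\rho^{k+2}}{\ell^k},\qquad I=\iint\Gamma\ell^k,\qquad N=\sum_{P\in\mathcal P}\Gamma(P)\,r_P^nu_P .
\end{gather*}
The function $\rho$ is finite by \eqref{tail}.

\begin{lem}\label{weight}
For $\eta$ below a constant depending on $(n,p,K)$, the following hold with constants independent of $r_0$.
\begin{enumerate}
\item[(i)] We have $\tilde w\le C\ell$ and $\Gamma\le\ell^2$. The functions $\ell$ and $\Gamma$ are locally Lipschitz, and a.e.
\[
\|\nabla\Gamma\|\le C\eta\,\Gamma/\ell,\qquad2\mu\Gamma\le-u\,\partial_u\Gamma\le k\Gamma .
\]
On $D_P$, they are within constant factors of $\ell(P)$ and $\Gamma(P)$.
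\item[(ii)] $\iint\Gamma w^k\le CN$.
\item[(iii)] For every $\kappa>0$, the peaks with $r_P\le\kappa\ell(P)$ contribute at most $C\kappa^kI$ to $N$.
\item[(iv)] $I\le C_\eta N<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On $\|z\|\le C$ we have $\Theta(z,t)\ge c\,\omega(t)$. Hence \eqref{cover} gives $\tilde w\le C\ell$. The bound $\Gamma\le\ell^2$ is immediate.

The second term in $\Theta$ is the smaller one exactly when $1+\eta\|z\|\ge t^{-\mu}$. In that case $1+\eta\|z\|\ge\max(1,\Theta)$. It follows that
\[
\|\nabla\Theta\|\le(n+1)\eta\min(1,\Theta),\qquad\mu\Theta\le-t\,\partial_t\Theta\le\alpha\Theta .
\]
As $r_P\ge r_0$ on $\mathcal P_0$, every function in the supremum defining $\rho$ satisfies the inequalities
\[
\|\nabla\rho\|\le C\eta\,\frac\rho{\rho+r_0},\qquad\mu\rho\le-u\,\partial_u\rho\le\alpha\rho .
\]
They say that $\rho+r_0\log\rho$ is $C\eta$-Lipschitz in $z$ and that $u^\mu\rho$ and $u^\alpha\rho$ are monotone, so they pass to the supremum. The bounds on the derivatives of $\Gamma$ follow from $2\le d\log\Gamma/d\log\rho\le k+2$ and \eqref{exponents}.

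Finally, $\|\nabla\ell\|\le C\eta$ and $r_P\le C\ell(P)$. For small $\eta$, moving away from $P$ by a fixed multiple of $r_P$ in $z$, and then by a fixed factor in $u$, therefore changes $\ell$ and $\Gamma$ by bounded factors.

(ii) If $\|z-z_P\|\le Cr_P$, then (i) gives $\Gamma(z,tu_P)\le C\Gamma(P)\max(t^{-k},t^{-2\mu})$. Raise \eqref{cover} to the power $k$ and replace the supremum by a sum. The claim follows because $\int_0^\infty\omega(t)^k\max(t^{-k},t^{-2\mu})\,dt<\infty$ by \eqref{exponents}.

(iii) Attach to $P$ the product of its dyadic cube with $[2^j,2^{j+1})$. This box has volume comparable to $r_P^pu_P$, and on it $\ell$ and $\Gamma$ are comparable to their values at $P$. Boxes with the same $i$ are disjoint. The contribution is therefore at most
\[
C\iint\Gamma\sum_{i:\,2^i\le C\kappa\ell}2^{ik}\le C\kappa^kI .
\]

(iv) The integral $\int\Theta(z,t)^{k+2}\,dz$ is at most $C_\eta t^{-\mu(n+2)}=C_\eta t^{-\alpha}$ for $t\le1$, and at most $C_\eta t^{-(k+2)\alpha}$ for $t\ge1$. Both bounds are integrable by \eqref{exponents}. Hence
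\[
I=\iint\rho^{k+2}\le C_\eta\sum_{P\in\mathcal P_0}r_P^{n+2}u_P .
\]
For $P\in\mathcal P_0$ we have $\rho(P)\ge r_P\ge r_0$, so $\Gamma(P)\ge2^{-k}r_P^2$. Thus $I\le C_\eta N$.

By \eqref{tail}, the index $j$ is bounded above, and $r_P$ and $\|z_P\|$ are $O(\sqrt{1+|j|})$, with constants depending on the prior. Counting cubes shows that the last sum converges, so $I<\infty$. Since $r_P\le C\ell(P)$ for every peak, (iii) gives $N<\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{bayes}}

Let $\kappa\in(0,1]$, and take $r_0=A\lambda/\kappa$. We fix $\eta$ and $\kappa$ at the end, and until then the constants $C$ depend on neither. If $\mathcal P_0$ is empty, \eqref{cover} gives $w\le Cr_0$ and $\gamma=0$ suffices. Assume it is not empty.

A peak with $r_P>\kappa\ell(P)$ satisfies $r_P\ge A\lambda$, so Lemma~\ref{local} applies to it. On its set $D_P$ we have $\Gamma\le\ell^2\le C\kappa^{-2}w^2$. Choose $T$ to be a large enough constant multiple of $\kappa^{-2}$, so that all these sets lie in
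\[
\Omega=\{s>0,\ \Gamma<T(s+\lambda^2)\}.
\]
On $\{s>0\}$ define
\[
\gamma_0=\min\{\Gamma,\,T(s+\lambda^2)\},\qquad\text{and put}\qquad
\mathcal B=\iint\gamma_0|\hat e|\,w^{k-2},\quad
\mathcal V=\iint_\Omega\Gamma w^k\,\frac{\Delta\Lambda}u .
\]

The sets $D_P$, $P\in\mathcal P$, have bounded overlap. Indeed, a point of $D_P$ determines $r_P$ and $u_P$ up to a factor $A$, and $z_P$ up to a distance $Ar_P$. Multiply the inequality of Lemma~\ref{local} by $\Gamma(P)r_P^k$ and sum over the peaks with $r_P>\kappa\ell(P)$. With Lemma~\ref{weight}(iii) for the other peaks, we get
\begin{equation}\label{one}
N\le C(\mathcal V+\mathcal B)+C\kappa^kI .
\end{equation}

We now bound $\mathcal V$ by using $\gamma_0$ in \eqref{level}. This is legitimate: $m/M$ is bounded and $a$ grows at most linearly, so Lemma~\ref{weight}(i) shows that the derivatives of $\gamma_0$ in $(z,s)$ are bounded by a polynomial. Note that $\partial_u\gamma_0\le0$ and $\sqrt{s+\lambda^2}\le C\ell$. Almost everywhere,
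\[
\|\nabla\gamma_0\|\le C\eta\gamma_0/\ell\ \text{ on }\Omega,\qquad\nabla\gamma_0=-2Ta\ \text{ on }\{s>0\}\setminus\Omega .
\]

First apply \eqref{level} to least squares, with the same prior. In that case $b=0$ and $k\hat e=ps-k\|a\|^2-k\tr\Sigma$. Dropping terms of known sign gives
\[
k\iint\gamma_0w^{k-2}\|a\|^2\le p\iint\gamma_0w^k+C\eta\iint\gamma_0w^{k-1}\|a\| .
\]
All three integrals are finite. The Cauchy--Schwarz inequality and Lemma~\ref{weight}(ii) yield
\begin{equation}\label{energy}
\iint\gamma_0w^{k-1}\|a\|\le C\iint\gamma_0w^k\le CN .
\end{equation}

Next apply \eqref{level} to $\hat\beta$. The term containing $\Delta\Lambda$ is at least $\mu\mathcal V$. By \eqref{b} and \eqref{energy},
\[
\iint_\Omega w^k|\nabla\gamma_0\cdot(a+b)|\le C\eta\iint\gamma_0(w^{k-1}\|a\|+w^k)\le C\eta N .
\]
On $\{s>0\}\setminus\Omega$ we have $T(s+\lambda^2)\le\Gamma\le\ell^2$, and therefore
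\[
-w^k\nabla\gamma_0\cdot(a+b)=2Tw^k\,a\cdot(a+b)\ge-\tfrac12Tw^k\|b\|^2\ge-2K^2T^{-k/2}\,\Gamma\ell^k .
\]
These three estimates give
\begin{equation}\label{two}
\mu\mathcal V\le k\mathcal B+C\eta N+C\kappa^kI .
\end{equation}

Combining \eqref{one}, \eqref{two} and Lemma~\ref{weight}(iv),
\[
N\le C\mathcal B+(C\eta+C_\eta\kappa^k)N .
\]
Fix $\eta$, and then $\kappa$, so that the bracket is at most $1/2$. Both depend only on $(n,p,K)$. Since $N$ is finite, we conclude that $I\le C\mathcal B$. Moreover, as $k\ge2$,
\[
\E[\gamma_0^2]\le\iint\Gamma^2w^{k-2}\le CI .
\]
Let $\gamma=t\gamma_0\,\mathrm{sign}(\hat e)$, where $t\in(0,1/T]$ is a small enough constant. Then $|\gamma|\le s+\lambda^2$ and
\[
\E[2\gamma\hat e-\gamma^2]\ge2t\mathcal B-Ct^2I\ge cI .
\]

Finally, let $C_1$ be such that $w\le C_1(\rho+r_0)$. Where $w>2C_1r_0$ we have $w\le2C_1\rho$. Hence
\[
\E[S^2\one\{S>4C_1^2r_0^2\}]\le(2C_1)^{k+2}I .
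\]
Since $r_0=A\lambda/\kappa$, the proposition follows.\qed

\section{Discussion}

We have shown that, once the variance is estimated, unbiased estimation of the prediction loss is inadmissible throughout the class \eqref{H}. The improvement has the same distributional robustness as $C_p$ itself. For least squares, it can be obtained by the familiar replacement of $S/k$ with $S/(k+2)$. That device does not extend directly, because the coefficient $p+2\dv g$ of $\hat\sigma^2$ changes sign between sparse and dense fits. Theorem~\ref{main} shows that a suitable data-dependent correction nevertheless exists. Theorem~\ref{known} shows that the corresponding statement is false when the variance is known.

The results have limits. The general correction comes from a minimax argument, and its constants from compactness. The explicit correction of Theorem~\ref{explicit} is active only when the penalty is small relative to $\hat\sigma$. Theorem~\ref{main} leaves out the case $n=p+1$, and it concerns $L$ rather than the invariant loss $L/\sigma^2$. We also make no claim that minimizing an improved criterion selects a better model. A computable correction that achieves the uniform gain of Corollary~\ref{proportion} would be a natural next step.

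\begin{thebibliography}{99}

\bibitem[Aishwarya and Li(2024)]{AL}
Aishwarya, G. and Li, D. (2024). The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664.

\bibitem[Bellec and Zhang(2021)]{BZ}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.

\bibitem[Boisbunon et~al.(2013)]{BCFSW}
Boisbunon, A., Canu, S., Fourdrinier, D., Strawderman, W. and Wells, M.~T. (2013). AIC, $C_p$ and estimators of loss for elliptically symmetric distributions. arXiv:1308.2766.

\bibitem[Brown(1971)]{Brown}
Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

\bibitem[Csik\'os(1998)]{Csikos}
Csik\'os, B. (1998). On the volume of the union of balls. \emph{Discrete Comput. Geom.} 20, 449--461.

\bibitem[Efron and Morris(1976)]{EM}
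Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 4, 11--21.

\bibitem[Fourdrinier and Strawderman(2003)]{FS03}
Fourdrinier, D. and Strawderman, W.~E. (2003). On Bayes and unbiased estimators of loss. \emph{Ann. Inst. Statist. Math.} 55, 803--816.

\bibitem[Fourdrinier and Wells(1995)]{FW95}
Fourdrinier, D. and Wells, M.~T. (1995). Estimation of a loss function for spherically symmetric distributions in the general linear model. \emph{Ann. Statist.} 23, 571--592.

\bibitem[Fourdrinier and Wells(2012)]{FW12}
Fourdrinier, D. and Wells, M.~T. (2012). On improved loss estimation for shrinkage estimators. \emph{Statist. Sci.} 27, 61--81.

\bibitem[Johnstone(1988)]{Johnstone}
Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In \emph{Statistical Decision Theory and Related Topics IV}, Vol.~1, 361--379. Springer.

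\bibitem[Lele(1993)]{Lele}
Lele, C. (1993). Admissibility results in loss estimation. \emph{Ann. Statist.} 21, 378--390.

\bibitem[Mallows(1973)]{Mallows}
Mallows, C.~L. (1973). Some comments on $C_p$. \emph{Technometrics} 15, 661--675.

\bibitem[Matsuda(2022)]{Matsuda}
Matsuda, T. (2022). Inadmissibility of the corrected Akaike information criterion. arXiv:2211.09326.

\bibitem[Matsuda and Strawderman(2019)]{MS}
Matsuda, T. and Strawderman, W.~E. (2019). Improved loss estimation for a normal mean matrix. \emph{J. Multivariate Anal.} 169, 300--311.

\bibitem[Narayanan and Wells(2015)]{NW}
Narayanan, R. and Wells, M.~T. (2015). Improved loss estimation for the lasso: a variable selection tool. \emph{Sankhy\=a B} 77, 45--74.

\bibitem[Stein(1955)]{Stein55}
Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26, 518--522.

\bibitem[Stein(1981)]{Stein81}
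Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

\bibitem[Wan and Zou(2004)]{WZ}
Wan, A.~T.~K. and Zou, G. (2004). On unbiased and improved loss estimation for the mean of a multivariate normal distribution with unknown variance. \emph{J. Statist. Plann. Inference} 119, 17--22.

\end{thebibliography}

\end{document}
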